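# SHARP PARAMETER REGIONS FOR THE MODIFIED EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Huang combined an extragradient step of size $\lambda_n$ with a Mann step of weight $\alpha_n$ to find a fixed point of a $\kappa$-strict pseudo-contraction that solves a monotone, $k$-Lipschitz variational inequality. Their weak convergence theorem keeps $(\lambda_n,\alpha_n)$ in a compact subset of $(0,1/k)\times(\kappa,1)$. Assuming, as they do, that a common solution exists, we prove weak convergence for all $\lambda_n\in(0,1/k)$ and $\alpha_n\in[\kappa,1]$ such that $\sum(1-\alpha_n)=\infty$ and
$$1-\alpha_n\le K(\alpha_n-\kappa)\lambda_n^2(1-k^2\lambda_n^2)$$
for some constant $K$. The steps may approach both $0$ and $1/k$ and may jump arbitrarily. Three infinite-dimensional examples show that this inequality characterizes the regions of the form $g(\lambda)\le\alpha\le1$ in which the two necessary divergent series conditions guarantee weak convergence.

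*Mathematics Subject Classification:* 47H09, 47J20, 47J25.

*Key words and phrases:* Variational inequality, Strict pseudo-contraction, Extragradient method, Vanishing step size, Critical step size, Weak convergence.

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set with metric projection $P_C$.

**Definition 1.1.** A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$, and *$k$-Lipschitz* if $\|Ax-Ay\|\le k\|x-y\|$ on $C$.

**Definition 1.2.** Let $0\le\kappa<1$. A mapping $S:C\to C$, with fixed point set $F(S)$, is a *$\kappa$-strict pseudo-contraction* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.$$
It is a *$\kappa$-quasi-strict pseudo-contraction* if $F(S)\ne\emptyset$ and this inequality holds whenever $y\in F(S)$.

Write $\Omega=\{u\in C:\langle Au,w-u\rangle\ge0\text{ for all }w\in C\}$ for the solution set of the variational inequality. Korpelevich's extragradient method [11] finds a point of $\Omega$, and Nadezhkina and Takahashi [14] adapted it to $F(S)\cap\Omega$ for nonexpansive $S$. Ceng and Huang treated strict pseudo-contractions by the scheme
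$$
\begin{cases}
y_n=P_C(x_n-\lambda_nAx_n),\\
t_n=P_C(x_n-\lambda_nAy_n),\\
x_{n+1}=\alpha_nt_n+(1-\alpha_n)St_n,
\end{cases}\qquad x_0\in C. \tag{1}
$$

**Theorem 1.3** (Ceng and Huang [6, Theorem 3.3]). *Let $A$ be monotone and $k$-Lipschitz, let $S$ be a $\kappa$-strict pseudo-contraction, and let $F(S)\cap\Omega\neq\emptyset$. If $\lambda_n\in[a,b]\subset(0,1/k)$ and $\alpha_n\in[c,d]\subset(\kappa,1)$, then $\{x_n\}$ and $\{y_n\}$ converge weakly to $\lim_nP_{F(S)\cap\Omega}x_n$.*

Later work replaced the second projection by a projection onto a half-space [7], and added quasi-strict pseudo-contractions, viscosity terms, inertia and adaptive steps [12, 15]. In these results the steps stay bounded away from zero. Penalty schemes such as [3] use vanishing steps, but for general monotone operators they give convergence only of averages.

More is known when only one of the two problems is present. If $A=0$ and $\alpha_n\in(\kappa,1)$, Marino and Xu [13] need only the second of the conditions
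$$\sum_n\lambda_n^2(1-k^2\lambda_n^2)=\infty,\qquad\sum_n(\alpha_n-\kappa)(1-\alpha_n)=\infty. \tag{2}$$
The first is the analogue of the condition of Brézis and Lions [4] for the proximal point method. Its sufficiency for $S=I$ can be deduced from the monotonicity of the extragradient residual. That monotonicity is due to Gorbunov, Loizou and Gidel [10] without constraints, and to Cai, Oikonomou and Zheng [5] with constraints.

Both conditions in (2) are necessary for (1) to solve every problem (Proposition 4.1). We show that they are not sufficient, and that they become sufficient under the coupling
$$1-\alpha_n\le K(\alpha_n-\kappa)\lambda_n^2(1-k^2\lambda_n^2). \tag{3}$$
Theorem 3.2 proves weak convergence of the unchanged scheme (1) under (3) and $\sum(1-\alpha_n)=\infty$. It contains Theorem 1.3. Theorem 4.2 shows that (3) is sharp among regions $g(\lambda)\le\alpha\le1$: if such a region violates (3) for every $K$, it contains a parameter sequence that satisfies (2) and makes (1) diverge on some problem. Theorem 5.1 determines exactly which step sequences in $(0,1/k)$ can be used with suitable weights.

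We know of no earlier weak convergence theorem for this common solution problem that lets the steps accumulate at both ends of $(0,1/k)$ without further assumptions on the mappings or the iterates. Our sharpness result concerns regions. We do not claim that (3) is necessary for each individual parameter sequence.

## 2. Preliminaries

In all proofs we replace $A$ by $A/k$ and $\lambda_n$ by $k\lambda_n$, so that $k=1$. Put
$$R=\kappa I+(1-\kappa)S,\qquad\mu_n=\frac{1-\alpha_n}{1-\kappa},\qquad p(\lambda)=\lambda^2(1-\lambda^2),\qquad p_n=p(\lambda_n).$$
The identity
$$\|(1-\mu)a+\mu b\|^2=(1-\mu)\|a\|^2+\mu\|b\|^2-\mu(1-\mu)\|a-b\|^2 \tag{4}$$
shows that $S$ satisfies the inequality of Definition 1.2 at $x,y$ exactly when $\|Rx-Ry\|\le\|x-y\|$. Also $F(R)=F(S)$. The last line of (1) and condition (3) become, with a rescaled $K$,
$$x_{n+1}=(1-\mu_n)t_n+\mu_nRt_n,\qquad\mu_n\le K(1-\mu_n)p_n. \tag{5}$$

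We use the following known facts.

**Lemma 2.1.**

(i) ([13]) *If $S$ is a strict pseudo-contraction, then $I-S$ is demiclosed at $0$: $u_n\rightharpoonup u$ and $u_n-Su_n\to0$ imply $Su=u$. The fixed point set of a quasi-strict pseudo-contraction is closed and convex.*

(ii) (Minty's lemma) *For monotone continuous $A$, a point $v\in C$ lies in $\Omega$ if and only if $\langle Aw,v-w\rangle\le0$ for all $w\in C$. In particular, $\Omega$ is closed and convex.*

(iii) ([1, Chapter 5]) *Let $F$ be nonempty, closed and convex. If $\|x_n-z\|$ is nonincreasing for each $z\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $P_Fx_n$ converges strongly and $x_n\rightharpoonup\lim_nP_Fx_n$.*

(iv) (Kirszbraun–Valentine [17]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Let $A$ be monotone and $1$-Lipschitz, and let $N_Cx$ be the normal cone to $C$ at $x$. The *tangent residual* of $x\in C$ is
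$$\rho(x)=\min\{\|Ax+\xi\|:\xi\in N_Cx\}.$$
For $0<\lambda<1$, let $J_\lambda x$ be the fixed point of the contraction $z\mapsto P_C(x-\lambda Az)$. Then $(x-J_\lambda x)/\lambda\in(A+N_C)J_\lambda x$. Since $A+N_C$ is monotone, $J_\lambda$ is nonexpansive and
$$\rho(J_\lambda x)\le\|x-J_\lambda x\|/\lambda\le\rho(x),\qquad x\in C. \tag{6}$$

**Lemma 2.2.** *Let $x\in C$, $0<\lambda<1$, $y=P_C(x-\lambda Ax)$, $t=P_C(x-\lambda Ay)$ and $r=\|x-y\|$. Then:*

(i) *$\|t-z\|^2\le\|x-z\|^2-(1-\lambda^2)r^2-2\lambda\langle Az,y-z\rangle$ for all $z\in C$;*

(ii) *$\|x-t\|\le2r$ and $\rho(t)\le3r/\lambda$;*

(iii) *$\|t-J_\lambda x\|\le2\lambda^2r$ if $\lambda\le1/2$.*

*Proof.* Part (i) is the classical estimate of [11]. The projection inequality for $t$ gives
$$\|t-z\|^2\le\|x-z\|^2-r^2-\|y-t\|^2+2\langle x-\lambda Ay-y,t-y\rangle-2\lambda\langle Ay,y-z\rangle.$$
The projection inequality for $y$ bounds the fourth term by $2\lambda r\|t-y\|\le\lambda^2r^2+\|t-y\|^2$. Monotonicity then gives (i).

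Part (ii) follows from $\|t-y\|\le\lambda r$ and $(x-t)/\lambda-Ay\in N_Ct$.

For (iii), we have $\|y-J_\lambda x\|\le\lambda\|x-J_\lambda x\|\le\lambda r+\lambda\|y-J_\lambda x\|$. Hence $\|t-J_\lambda x\|\le\lambda\|y-J_\lambda x\|\le2\lambda^2r$. ∎

## 3. Weak Convergence Theorem

When the steps approach $0$ or $1$, Lemma 2.2(i) makes the residual small only along a subsequence. The inequality $\rho(t)\le\rho(x)$ of [5] does not repair this directly, because $\rho$ is discontinuous and the Mann step can increase it. We therefore construct a Lipschitz substitute for $\rho^2$. The first ingredient is a perturbed form of the inequality of [5] (see also [16]), which is the case $x'=x$ below.

**Lemma 3.1.** *In the notation of Lemma 2.2, for all $x'\in C$ and $\xi\in N_Cx'$,*
$$\rho(t)^2\le\|Ax+\xi\|^2+\frac2\lambda\|\xi\|\,\|x-x'\|.$$

*Proof.* Put $a=Ax+\xi$, $b=(x-y)/\lambda$, $c=(x-t)/\lambda$, $d=c+At-Ay$ and $\varepsilon=\|\xi\|\|x-x'\|/\lambda$. Then $b-Ax\in N_Cy$ and $d-At\in N_Ct$. Monotonicity and the normal cone inequalities at $t$, $y$ and $x'$ give, in turn,
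$$\langle d,c\rangle\le\langle At,c\rangle\le\langle Ax,c\rangle,\qquad\langle b-Ax,c-b\rangle\ge0,\qquad\langle\xi,b\rangle\ge-\varepsilon.$$
Together these yield $\langle d,c\rangle\le\langle a,b\rangle+\langle b,c-b\rangle+\varepsilon$. Also $\|d-c\|\le\|t-y\|\le\|c-b\|$. Therefore
$$\rho(t)^2\le\|d\|^2=\|d-c\|^2+2\langle d,c\rangle-\|c\|^2\le2\langle a,b\rangle-\|b\|^2+2\varepsilon\le\|a\|^2+2\varepsilon.\qquad∎$$

**Theorem 3.2.** *Let $A:C\to H$ be monotone and $k$-Lipschitz. Let $S:C\to C$ be a $\kappa$-strict pseudo-contraction or, more generally, a $\kappa$-quasi-strict pseudo-contraction with $I-S$ demiclosed at $0$. Assume $F:=F(S)\cap\Omega\ne\emptyset$. Let $\lambda_n\in(0,1/k)$ and $\alpha_n\in[\kappa,1]$ satisfy (3) for some $K$, and let $\sum(1-\alpha_n)=\infty$.*

*Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{t_n\}$ generated by (1) converge weakly to $\lim_nP_Fx_n$. Moreover,*
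$$\|x_n-P_C(x_n-k^{-1}Ax_n)\|\to0.$$

*Proof.* Put $r_n=\|x_n-y_n\|$ and $\sigma_n=\|t_n-Rt_n\|$. By (5), $1-\mu_n\ge1/(1+K)$ and $\sum p_n=\infty$. We proceed in five steps.

**Step 1.** *Basic estimates.* For $z\in F$, Lemma 2.2(i) and (4) give
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(1-\lambda_n^2)r_n^2-\mu_n(1-\mu_n)\sigma_n^2.$$
Thus $\|x_n-z\|$ is nonincreasing, $L:=\sup_n\|Ax_n\|$ is finite, and
$$\sum_n(1-\lambda_n^2)r_n^2<\infty,\qquad\sum_n\mu_n\sigma_n^2<\infty. \tag{7}$$

**Step 2.** *An almost decreasing function.* Let $M=11+4L$ and define
$$\Phi(x)=\min\Big\{1,\ \inf_{x'\in C}\big(\rho(x')^2+M\|x-x'\|\big)\Big\},\qquad x\in C.$$
This function is $M$-Lipschitz. We claim that
$$\Phi(t_n)\le\Phi(x_n)+3Mp_nr_n. \tag{8}$$

Suppose $\lambda_n\le1/2$. By (6) and nonexpansiveness, $\Phi(J_{\lambda_n}x_n)\le\Phi(x_n)$. Lemma 2.2(iii) then gives (8), since $2\lambda_n^2\le3p_n$.

Suppose $\lambda_n>1/2$. We may assume $\Phi(x_n)<1$. Take any $x'\in C$ with $\rho(x')^2+Md<1$, where $d=\|x_n-x'\|$, and take $\xi\in N_Cx'$ attaining $\rho(x')$. Then $\|\xi\|\le2+L$ and $\|Ax_n+\xi\|^2\le\rho(x')^2+3d$. Lemma 3.1 gives
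$$\Phi(t_n)\le\rho(t_n)^2\le\rho(x')^2+3d+4(2+L)d=\rho(x')^2+Md.$$
Taking the infimum over $x'$ proves (8).

**Step 3.** *We have $\Phi_n:=\Phi(x_n)\to0$.* Since $\|x_{n+1}-t_n\|=\mu_n\sigma_n$, inequality (8) implies
$$\Phi_{n+1}\le\Phi_n+\beta_n,\qquad\beta_n=M(3p_nr_n+\mu_n\sigma_n).$$
By (5) and (7),
$$\sum_n\frac{\beta_n^2}{p_n}\le2M^2\sum_n\big(9p_nr_n^2+K\mu_n\sigma_n^2\big)<\infty.$$
Choosing $x'=t_n$ in the definition of $\Phi$ and using Lemma 2.2(ii), we get $\Phi_n\le\rho(t_n)+2Mr_n\le(3+2M)r_n/\lambda_n$. Hence $\sum p_n\Phi_n^2<\infty$ by (7). Since $p_n\le1$,
$$\Phi_{n+1}^2\le\Phi_n^2+2\Phi_n\beta_n+\beta_n^2\le\Phi_n^2+p_n\Phi_n^2+2\beta_n^2/p_n.$$
The last two terms are summable, so $\Phi_n^2$ converges. The limit is $0$ because $\sum p_n=\infty$ and $\sum p_n\Phi_n^2<\infty$.

**Step 4.** *All weak cluster points lie in $\Omega$.* By Step 3 there are $x_n'\in C$ and $\xi_n\in N_Cx_n'$ with $x_n-x_n'\to0$ and $Ax_n'+\xi_n\to0$. For $0<\lambda\le1$ we have $x_n'=P_C(x_n'+\lambda\xi_n)$, so
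$$\|x_n-P_C(x_n-\lambda Ax_n)\|\le\|Ax_n'+\xi_n\|+3\|x_n-x_n'\|.$$
This proves the last assertion of the theorem. It also shows that $x_n-y_n\to0$, and hence $x_n-t_n\to0$. For $w\in C$,
$$\langle Aw,x_n'-w\rangle\le\langle Ax_n'+\xi_n,x_n'-w\rangle\to0.$$
Lemma 2.1(ii) now proves the claim.

**Step 5.** *All weak cluster points lie in $F(S)$.* We adapt a comparison argument from the theory of unrestricted products of two mappings [8]. Choose $\eta_n>0$ with $\eta_n\to0$ and $\eta_n^2\ge\sum_{j\ge n}\mu_j\sigma_j^2$. Let $l(n)$ be the least $l\ge n$ with $\sigma_l\le\eta_n$. It exists because $\sum\mu_j=\infty$. By minimality, $\sum_{n\le j<l(n)}\mu_j\sigma_j\le\eta_n$. Extragradient steps do not increase the distance to a point of $\Omega$, so
$$\|x_{l(n)}-v\|\le\|x_n-v\|+\eta_n,\qquad v\in\Omega. \tag{9}$$

Let $x_{n_i}\rightharpoonup v$, and pass to a subsequence with $x_{l(n_i)}\rightharpoonup z$. Step 4 gives $v,z\in\Omega$ and $t_{l(n_i)}\rightharpoonup z$. Since $\sigma_{l(n_i)}\to0$, demiclosedness gives $z\in F$. Thus $D=\lim_n\|x_n-z\|^2$ exists. Expanding around $z$, we find
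$$\|x_{l(n_i)}-v\|^2\to D+\|z-v\|^2,\qquad\|x_{n_i}-v\|^2\to D-\|z-v\|^2.$$
By (9), $v=z\in F$. Lemma 2.1(iii) and Step 4 complete the proof. ∎

**Remark 3.3.** Under the assumptions of Theorem 1.3, the factor multiplying $K$ in (3) has a positive lower bound and $1-\alpha_n\ge1-d$. So that theorem is a special case. For a new case, take $1-\alpha_n=(1-\kappa)/(n+3)$. Then any steps with
$$(n+3)^{-1/2}\le k\lambda_n\le1-(n+3)^{-1}$$
are allowed.

## 4. Sharpness of the Parameter Conditions

**Proposition 4.1.** *Let $\lambda_n\in(0,1/k)$ and $\alpha_n\in[\kappa,1]$. If either series in (2) converges, there are mappings $A,S$ as in Theorem 1.3 on $C=\mathbb R^2$ such that, for $x_0\ne0$, the sequence $\{x_n\}$ does not converge to a common solution.*

*Proof.* Let $Q$ be the rotation through $\pi/2$. For $A=Q$ and $R=I$ we have $\|x_{n+1}\|^2=(1-p_n)\|x_n\|^2$. For $A=0$ and $R=Q$ we have $\|x_{n+1}\|^2=(1-2\mu_n(1-\mu_n))\|x_n\|^2$. In both cases $0$ is the only common solution. The product of the factors is positive when the corresponding series converges. ∎

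For an arbitrary function $g:(0,1/k)\to[\kappa,1]$, let
$$\mathcal P_g=\{(\lambda,\alpha):0<\lambda<1/k,\ g(\lambda)\le\alpha\le1\}.$$
Call $\mathcal P_g$ *admissible* if $\{x_n\}$ converges weakly for all $H,C,A,S,x_0$ as in Theorem 1.3 and all parameter sequences in $\mathcal P_g$ that satisfy (2).

**Theorem 4.2.** *The region $\mathcal P_g$ is admissible if and only if there is a constant $K$ such that*
$$1-g(\lambda)\le K(g(\lambda)-\kappa)\lambda^2(1-k^2\lambda^2),\qquad0<\lambda<1/k.$$
*If there is no such $K$, a divergent example exists with $C=H$ separable and infinite-dimensional.*

Sufficiency follows from Theorem 3.2. For necessity, we use the normalization of Section 2, in which the region is $0\le\mu\le f(\lambda)$ for some $f:(0,1)\to[0,1]$. If $f\le K(1-f)p$ fails for every $K$, then at least one of the following holds:
$$\text{(I)}\ \limsup_{\lambda\to0}\frac{f(\lambda)}{\lambda^2}=\infty,\qquad\text{(II)}\ \limsup_{\lambda\to1}\frac{f(\lambda)}{1-\lambda}=\infty,\qquad\text{(III)}\ \sup f=1.$$
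In each case we construct, on $C=H$, a monotone $1$-Lipschitz $A$ and a nonexpansive $R$ with $A0=R0=0$. We then set $S=(R-\kappa I)/(1-\kappa)$. The initial point is a unit vector, so $\|x_n\|\le1$ for all $n$. All three examples contain long runs of steps with $\mu_n=0$.

Cases (I) and (II) share the same $R$. It moves points slowly along a weakly null curve on the unit sphere, an idea found in Genel and Lindenstrauss [9] and in Bauschke and Tung [2].

Fix a smooth even function $\psi\ge0$, supported in $[-1/2,1/2]$ and nonincreasing on $[0,\infty)$, with norm $1$ in $L^2(\mathbb R)$. Put $\gamma(s)=\psi(\cdot-s)$. Then $\gamma(s)\perp\gamma(s')$ for $|s-s'|\ge1$. Moreover, $\langle\gamma(s),\gamma(s')\rangle$ is a nonincreasing function of $|s-s'|$, since $\psi$ is an integral of indicator functions of intervals centred at $0$. For $j\ge1$ set
$$z_j=\gamma(2j-1),\qquad\varepsilon_j=\frac{2^{-j}}{400},\qquad h(s)=h_0e^{-s},\qquad h_0=\min\Big\{1,\frac1{400\|\psi''\|}\Big\}.$$

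For a finite list $\Lambda$ of numbers in $(0,1)$, *running* $\Lambda$ means applying $x\mapsto x-\lambda A(x-\lambda Ax)$ successively for its entries $\lambda$. We write $G_\Lambda x$ for the final point of the run started at $x$.

**Lemma 4.3.** *Let $H\supset L^2(\mathbb R)$, and let $v\perp L^2(\mathbb R)$ be a unit vector. Let $A:H\to H$ be monotone and $1$-Lipschitz, with $A0=0$ and $A\gamma(2j)=0$ for $j\ge1$. Suppose that for each $j\ge1$ we are given $\bar\mu_j\in(0,1/2]$ and lists $\Lambda_j,\Lambda_j'$, where the last entry $\lambda$ of $\Lambda_j$ satisfies $f(\lambda)\ge\bar\mu_j$. Put $N_j=2+2/(\bar\mu_jh(2j))$, and assume the following for all $\|x\|\le1$.*

(a) *If $\|x-\gamma(s)\|\le1/100$ for some $s\in[2j-2,2j]$, then $\|G_{\Lambda_j}x-x\|\le\varepsilon_j/N_j$.*

(b) *If $\|x-z_j\|\le1/100$, then $\|G_{\Lambda_j'}x-x\|\le\varepsilon_j$, and the run of $\Lambda'_j$ from $x$ visits a point $x'$ with $\langle x',v\rangle\ge1/2$.*

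*Then the region is not admissible.*

*Proof.* The function $s+h(s)$ is $1$-Lipschitz on $[0,\infty)$. Hence $R0=0$ and $R\gamma(s)=\gamma(s+h(s))$, $s\ge0$, define a nonexpansive mapping. Extend it to $H$. The error bound for linear interpolation gives
$$\|(1-\mu)\gamma(s)+\mu R\gamma(s)-\gamma(s+\mu h(s))\|\le\tfrac12\|\psi''\|\,\mu h(s)^2. \tag{10}$$

Start from $x_0=\gamma(0)$ with a marker $s=0$. Stage $j$ moves the marker from $2j-2$ to $2j$ by means of *blocks*. A block consists of iterations with the step sizes in $\Lambda_j$. All its weights are zero except the last, $\mu\le\bar\mu_j$, and it replaces $s$ by $s+\mu h(s)$. We take $\mu=\bar\mu_j$, except that we reduce $\mu$ to land exactly on $2j-1$ and on $2j$. Thus stage $j$ has at most $N_j$ blocks. At $s=2j-1$ we insert a run of $\Lambda_j'$ with zero weights. At $s=2j$ we insert one iteration with $(\lambda,\mu)=(1/2,0)$.

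All these parameters lie in the region. Each stage contributes at least $3/16$ to $\sum p_n$ and at least $1$ to $\sum\mu_n(1-\mu_n)$, so (2) holds.

Consider the distance from the iterate to $\gamma(s)$ between these operations. As long as it is at most $1/100$, it changes as follows.

- A block increases it by at most $\varepsilon_j/N_j$ plus the right side of (10), by (a) and the nonexpansiveness of the Mann step.
- The run of $\Lambda_j'$ increases it by at most $\varepsilon_j$.
- The iteration at $s=2j$ does not increase it, because $A\gamma(2j)=0$.

The marker advances by $\mu h(s)\le1$ in each block, so the terms (10) sum to at most $\frac e2\|\psi''\|\int_0^\infty h\le1/200$. Also $2\sum\varepsilon_j=1/200$. By induction the distance never exceeds $1/100$ between operations.

Hence $\langle x_n,v\rangle\le1/100$ at the end of every stage, while by (b) $\langle x_n,v\rangle\ge1/2$ at some point of every stage. So $\{x_n\}$ does not converge weakly. ∎

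*Proof of necessity in Theorem 4.2.*

**Case (I).** We use a skew linear operator whose flow returns close to the identity, as in the standard examples of rigid unitary groups.

Let $Y$ be the complex space $L^2[0,1]$, regarded as a real Hilbert space, and let $\chi_j$ be the Rademacher functions. Let $H$ be the direct sum of $Y$ and the orthogonal complement of $\{z_j\}$ in $L^2(\mathbb R)$. Embed $L^2(\mathbb R)$ in $H$ by identifying $z_j$ with $i\chi_j$, and let $v=1\in Y$.

We shall choose $\omega_1=1/4$ and $\omega_{j+1}>0$ with $\omega_j/\omega_{j+1}\in4\mathbb N$. On $Y$, let $A$ and $A_j$ be multiplication by $i\sum_l\omega_l\chi_l$ and $i\sum_{l\le j}\omega_l\chi_l$, respectively. Let both vanish on $Y^\perp$. Then $A$ is skew, $\|A\|\le1$, $A\gamma(2j)=0$ and $\|A-A_j\|\le2\omega_{j+1}$. With $T_j=2\pi/\omega_j$,
$$e^{-T_jA_j}=I,\qquad e^{-T_jA_j/4}z_j=(-i\chi_j)(i\chi_j)=v.$$

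An extragradient step is the operator $I-\lambda A+\lambda^2A^2$. For real $|u|\le1$ we have $|1-iu-u^2|\le1$ and $|1-iu-u^2-e^{-iu}|\le u^2$. Therefore every list $\Lambda$ with sum $T$ satisfies
$$\|G_\Lambda-e^{-TA_j}\|\le\sum_{\lambda\in\Lambda}\lambda^2+2T\omega_{j+1}. \tag{11}$$

Given $\omega_j$, use (I) to choose $\lambda$ so that $\bar\mu_j=\min\{f(\lambda),1/2\}$ is positive and $\lambda^2\le\varepsilon_j/(3N_j)$. Next choose an integer $m>T_j$, and then $\omega_{j+1}$, so that $T_j^2/m$ and $2T_j\omega_{j+1}$ are also at most $\varepsilon_j/(3N_j)$.

Let $\Lambda_j$ consist of $m$ copies of $(T_j-\lambda)/m$ followed by $\lambda$. Let $\Lambda_j'$ consist of $4m$ copies of $T_j/(4m)$. Applying (11) to $\Lambda_j$ gives (a). Applying it to $\Lambda_j'$ and to the first $m$ entries of $\Lambda_j'$ gives (b). Lemma 4.3 settles this case.

**Case (II).** If $P$ is a metric projection and $A=I-P$, the extragradient step with $\lambda=1$ is the identity. We perturb such an $A$ so that near $z_j$ this step becomes a slow rotation.

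*Construction of $A$.* Form $H$ by adjoining orthonormal vectors $v,u_1,u_2,\dots$ to $L^2(\mathbb R)$. Put
$$w_j=\tfrac15(4z_j+3u_j),\qquad v_j=\tfrac15(3z_j-4u_j),\qquad V=\overline{\operatorname{span}}\{v,v_1,v_2,\dots\},$$
and write $x^{(j)}=\langle x,w_j\rangle$. Let $P$ be the projection onto $\{x\in V^\perp:x^{(j)}\le3/4\text{ for all }j\}$. It deletes the $V$-component and replaces each $x^{(j)}$ by $\min\{x^{(j)},3/4\}$.

By (II), choose $\bar\lambda_j\in(0,1)$ with $\bar\mu_j=\min\{f(\bar\lambda_j),1/2\}>0$, and then $\delta_j\in(0,1/100]$, such that
$$1-\bar\lambda_j+8\delta_j\le\varepsilon_j/N_j. \tag{12}$$
Let $U_j(\theta)$ rotate the plane $\operatorname{span}\{v_j,v\}$ through the angle $\theta$, from $v_j$ towards $v$, and fix its orthogonal complement. Let $\theta_j=\pi/(2m_j)\le\delta_j^2/4$. The integer $m_j$ will be taken large, depending only on $\delta_j$ and $\varepsilon_j$. The operator $E_j=\frac12(I-U_j(2\theta_j))$ has range in $V$, vanishes on $V^\perp$, and satisfies
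$$\langle E_jx,x\rangle=\|E_jx\|^2,\qquad\|E_j\|\le\theta_j,\qquad\|I-E_j-U_j(\theta_j)\|\le\theta_j^2.$$

Define subsets of the closed unit ball by
$$D_0=\{x:x^{(j)}\le\tfrac34-\delta_j\text{ for all }j\},\qquad D_j=\{x:\delta_j(x^{(j)}-\tfrac34)\ge4\|E_jx\|\}.$$
In this ball, $x^{(j)}\ge3/4$ forces $x^{(l)}\le\sqrt7/4<3/4-\delta_l$ for all $l\ne j$. In particular the sets are disjoint. On their union put $Ax=x-Px-Ex$, where $E=0$ on $D_0$ and $E=E_j$ on $D_j$.

For two points $x,x'$ of the union, write $\Delta x=x-x'$, $\Delta P=Px-Px'$, and so on. Since $\Delta P\perp\Delta E$,
$$\langle\Delta A,\Delta x-\Delta A\rangle=\langle\Delta P,\Delta x-\Delta P\rangle+\langle\Delta E,\Delta x\rangle-\|\Delta E\|^2. \tag{13}$$
The first term on the right is a sum of nonnegative contributions from the coordinates $w_j$. If $x$ and $x'$ lie in the same set, the other two terms cancel. Otherwise those two terms add up to at least $-4(\|Ex\|+\|Ex'\|)$. In that case, if $x\in D_j$ with $j\ge1$, the $j$th coordinate contributes at least $\delta_j(x^{(j)}-3/4)\ge4\|Ex\|$, and likewise for $x'$.

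So (13) is nonnegative, which means that $I-2A$ is nonexpansive. Extend $I-2A$ to $H$ by Lemma 2.1(iv). Then $A$ is monotone, both $A$ and $I-A$ are nonexpansive, and $A0=A\gamma(2j)=0$. In particular $y=x-\lambda Ax$ lies in the unit ball whenever $x$ does.

*Verification of (a).* We first show that
$$\|Ax-(x-Px)\|\le4\delta_j\quad\text{if }\|x\|\le1\text{ and }x^{(l)}\le\tfrac12\text{ for all }l\ne j. \tag{14}$$
This is clear on $D_0\cup D_j$. Any other such $x$ has $|x^{(j)}-3/4|<\delta_j$, so $x-2\delta_jw_j\in D_0$. Then (14) follows because $A$ and $I-P$ are nonexpansive and agree on $D_0$.

For $x$ as in (a) we have $x^{(l)}\le1/100$ for $l\neq j$. So (14) applies to $x$, and then to $y=x-\bar\lambda_jAx$. The point $y$ is within $4\delta_j$ of $y^0=x-\bar\lambda_j(x-Px)$, and $\|y^0-Py^0\|\le1-\bar\lambda_j$. Hence $\|Ay\|\le1-\bar\lambda_j+8\delta_j$. By (12), (a) holds with $\Lambda_j=(\bar\lambda_j)$.

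*Verification of (b).* Write $\theta=\theta_j$, and let $\Lambda_j'$ consist of $4m_j$ copies of $\lambda=1-\theta^{3/2}$. Suppose $\|x\|\le1$ and $x^{(j)}\ge0.78$. For small $\theta$ we have $x\in D_j$, so
$$y=Px+\theta^{3/2}(x-Px)+\lambda E_jx.$$
Thus $Py=Px$, $y^{(j)}-3/4\ge0.03\,\theta^{3/2}$ and $\|E_jy\|\le\theta^{5/2}+\theta^2$. For small $\theta$ this puts $y$ in $D_j$ as well, and
$$x-\lambda Ay=x-\lambda\big(\theta^{3/2}(x-Px)+\lambda E_jx-E_jy\big)=U_j(\theta)x+O(\theta^{3/2})$$
with an absolute constant.

Over $4m_j$ steps the errors total $O(\theta^{1/2})$, which is at most $\varepsilon_j$ for large $m_j$. A starting point as in (b) has $x^{(j)}\ge0.79$, and $U_j(\theta)$ preserves this coordinate. So the condition $x^{(j)}\ge0.78$ persists by induction. After $m_j$ steps the $v$-coordinate is at least $\langle x,v_j\rangle-\varepsilon_j\ge0.59-\varepsilon_j$. After $4m_j$ steps the point is within $\varepsilon_j$ of its start. This proves (b), and Lemma 4.3 applies.

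**Case (III).** Here the flow of $A$ carries a unit vector weakly to zero without loss of norm, and $R$ returns it to its starting point.

*Construction of $A$.* Let $\varphi$ be the continuous $2\pi$-periodic function that is affine between consecutive multiples of $\pi/2$ and takes the values $1,0,0,1$ at $0,\pi/2,\pi,3\pi/2$. For $x\in\mathbb R^2$ with polar angle $\theta$ put
$$Bx=-\varphi(\theta)Qx+x-x^+,\qquad B0=0,$$
where $Q$ is the rotation through $\pi/2$ and $x^+$ is the coordinatewise positive part.

In the polar frame the first term has Jacobian $\begin{pmatrix}0&\varphi\\-\varphi&-\varphi'\end{pmatrix}$. We have $\varphi'\le0$ except in the third quadrant. There $\varphi'=2/\pi$ and $x-x^+$ has Jacobian $I$. So off the axes the Jacobian of the continuous mapping $B$ has positive semidefinite symmetric part and norm at most $3$. Hence $B$ is monotone and $3$-Lipschitz.

Let $H=\ell^2$ with basis $e_0,e_1,\dots$, and let $\omega_i=2^{-i}/6$. Put $A=\sum_{i\ge0}\omega_iB_i$, where $B_i$ applies $B$ to the coordinates $(i,i+1)$ and has all other components zero. Then $A$ is monotone and $1$-Lipschitz, and $\|Au\|\to0$ whenever $u$ stays bounded and tends weakly to $0$.

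For $u\ge0$, let $\varphi_i$ be the value of $\varphi$ at the angle of $(u_i,u_{i+1})$, taken to be $0$ at the origin. Since $\varphi\le\cos$ on $[0,\pi/2]$,
$$-(Au)_i=\omega_{i-1}\varphi_{i-1}u_{i-1}-\omega_i\varphi_iu_{i+1},\qquad\varphi_iu_{i+1}\le u_i, \tag{15}$$
where terms with index $-1$ are zero.

*The flow.* Let $u(\tau)$ solve $u'=-Au$, $u(0)=e_0$. By (15), small Euler steps preserve the positive cone, so $u(\tau)\ge0$. On this cone $\langle Au,u\rangle=0$, so $\|u(\tau)\|=1$. Also
$$\frac d{d\tau}\sum_{l\le i}u_l^2=-2\omega_i\varphi_iu_iu_{i+1}\le0.$$
Thus $u(\tau)$ converges coordinatewise to some $c\ge0$ in $\ell^2$. Each $u_i$ is bounded and $u_i'\to-(Ac)_i$, so $Ac=0$.

Suppose $c\ne0$, and let $i$ be the first index with $c_i>0$. Then $\varphi_i>0$ at $c$, so $(Ac)_i=0$ forces $c_{i+1}=0$. But then (15) gives $-(Ac)_{i+1}\ge\omega_i\varphi_ic_i>0$, a contradiction. Hence $u(\tau)\rightharpoonup0$.

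*Construction of $R$.* Choose times $\tau_1<\tau_2<\cdots$ and disjoint finite sets $I_j$ of positive integers such that $a_j=u(\tau_j)$ has norm at most $\varepsilon_j$ outside $I_j$ and $\|Aa_j\|\le\varepsilon_j^2$. Let $\Pi$ be the coordinate projection onto $\bigcup_{j\text{ odd}}I_j$, and define
$$Rx=\Pi x+\|x-\Pi x\|\,e_0.$$
This mapping is nonexpansive. We have $\|Ra_j-a_j\|\le2\varepsilon_j$ for odd $j$ and $\|Ra_j-e_0\|\le2\varepsilon_j$ for even $j$.

*The iteration.* Starting from $x_0=e_0$, we follow the route
$$e_0\to a_1\to a_2\to e_0\to a_3\to a_4\to e_0\to\cdots.$$
The passage to each $a_j$ follows the flow. The flow is nonexpansive, and an extragradient step is an Euler step up to $O(\lambda^2)$. So this passage can be made by finitely many small steps with $\mu=0$, increasing the distance to the route by at most $\varepsilon_j$.

At $a_j$ we perform one more iteration. For odd $j$ we use a fixed pair $(\lambda_*,1/2)$ from the region, and the route stays at $a_j$. For even $j$ we use a pair with $\mu\ge1-\varepsilon_j$, and the route moves to $e_0$. Both choices are possible by (III).

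In this iteration, Lemma 2.2(i) gives $\|t_n-a_j\|^2\le\|x_n-a_j\|^2+6\varepsilon_j^2$, since $\|y_n-a_j\|\le3$. The Mann step is nonexpansive and sends $a_j$ to within $4\varepsilon_j$ of its prescribed successor. So the total distance to the route is at most $8\sum\varepsilon_j=1/50$.

Thus $\langle x_n,e_0\rangle$ is infinitely often above $0.9$ and infinitely often below $0.1$. The pair $(\lambda_*,1/2)$ occurs infinitely often, so (2) holds. ∎

## 5. Applications

We first determine which step sequences can be used in (1).

**Theorem 5.1.** *Let $\{\lambda_n\}\subset(0,1/k)$. There are weights $\alpha_n\in[\kappa,1]$ for which (1) converges weakly to a common solution, for all $H,C,A,S,x_0$ as in Theorem 1.3, if and only if $\sum\lambda_n^2(1-k^2\lambda_n^2)=\infty$. In that case one may take*
$$\alpha_n=1-(1-\kappa)k^2\lambda_n^2(1-k^2\lambda_n^2).$$

*Proof.* Necessity follows from Proposition 4.1. The stated weights give $\mu_n=p_n\le1/4$, so Theorem 3.2 applies. ∎

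The next result extends [6, Theorem 4.2] on common zeros.

**Theorem 5.2.** *Let $A:H\to H$ be monotone and $k$-Lipschitz, let $B:H\to2^H$ be maximal monotone, and let $Z=A^{-1}0\cap B^{-1}0\ne\emptyset$. Apply (1) with $C=H$ and $S=(I+rB)^{-1}$, where $r>0$. Suppose that $\lambda_n\in(0,1/k)$ and $\alpha_n\in[0,1]$ satisfy*
$$1-\alpha_n\le K\lambda_n^2(1-k^2\lambda_n^2),\qquad\sum_n(1-\alpha_n)=\infty,$$
*for some $K$. Then $Ax_n\to0$, and $\{x_n\}$ and $\{y_n\}$ converge weakly to $\lim_nP_Zx_n$.*

*Proof.* The mapping $2S-I$ is nonexpansive and has fixed point set $B^{-1}0$. The iteration coincides with (1) for this mapping and the weights $(1+\alpha_n)/2\ge1/2$. These weights satisfy (3) with $\kappa=0$, so Theorem 3.2 gives the conclusion. ∎
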